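# Optimality of Interpolation in Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor (NN) classifiers with singular weights fit noisy labels exactly and still predict well. The known benefit of this interpolation is a constant factor over $k$NN, and the non-interpolating optimally weighted rule (OWNN) gains more. We show that this ranking belongs to a borderline case. Let the class probability leave $1/2$ like a power of the distance to a smooth decision boundary, with margin exponent $\alpha$. Earlier regret expansions treat $\alpha=1$. We determine the asymptotically optimal nonnegative weights for general $\alpha$. A neighbor at relative distance $r$ should receive weight $r^{-(1-1/\alpha)}(1-r^2)$, so the optimal rule interpolates precisely when $\alpha>1$.

We also prove that interpolation can improve the rate of convergence. For randomly flipped labels in the plane, which is the one case excluded above, inverse distance weights attain regret $(n\log n)^{-1/2}$. No rule based on the distances and labels of the nearest neighbors has a better rate, while $k$NN and OWNN cannot beat $n^{-1/2}$. In every dimension we give a distribution on which the rate improves from $n^{-2/3}$ to nearly $n^{-1}$ as the level of interpolation increases.

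## 1 Introduction

A classifier that reproduces every noisy training label is traditionally expected to predict poorly. Local averaging with singular weights, which goes back to Shepard (1968), is a simple counterexample. Belkin, Hsu and Mitra (2018), Belkin, Rakhlin and Tsybakov (2019) and Chhor et al. (2022) showed that such estimators interpolate and attain minimax rates. Peng and Yang (2026) studied what they lose in adversarial robustness.

These results show that interpolation can be harmless. Xing, Song and Cheng (2019) asked whether, when and why it is beneficial. They studied the interpolated-NN rule, which gives the $i$th of the $k$ nearest neighbors, at distance $R_i$, the weight

$$W_i\propto R_i^{-\gamma}. \tag{1}$$

They proved that a small interpolation level $\gamma>0$ improves on optimally tuned $k$NN by a distribution-free constant factor. This benefit is limited in two ways. The rate of convergence does not change, and the OWNN rule of Samworth (2012), which does not interpolate, is better than (1) for every $\gamma$ they consider. In their setting it helps to let the weights decrease, but the singularity itself is a loss.

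In this work we identify where the singularity is what helps. The regret expansions of Hall et al. (2008), Samworth (2012), Cannings, Berrett and Samworth (2020), Cannings, Fan and Samworth (2020) and Xing et al. all assume that the class probability $\eta$ crosses $1/2$ with a finite nonzero slope. This excludes a basic model of over-fitting, in which deterministic labels are flipped at random. We assume instead that $|\eta-1/2|$ grows like the $a$th power of the distance to the decision boundary. The margin exponent of Mammen and Tsybakov (1999) is then $\alpha=1/a$. The classical case is $a=1$, and label flipping is $a=0$. Our results are as follows.

1. **The optimal weights interpolate if and only if $a<1$.** Unless $(d,a)=(2,0)$, the best nonnegative weights are $r^{a-1}(1-r^2)$ with $r=R_i/R_{k+1}$, and they are asymptotically unique (Theorem 3). The optimal order of the singularity is thus $1-1/\alpha$, whatever the dimension $d$.
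2. **Interpolation improves the rate under label noise in the plane.** When $(d,a)=(2,0)$, rule (1) with $\gamma=1$ has regret of order $(n\log n)^{-1/2}$. This is optimal even among nonlinear nearest neighbor rules, whereas $k$NN and OWNN have regret at least of order $n^{-1/2}$ (Theorem 5).
3. **The gain can be polynomial in every dimension.** On one fixed distribution, rule (1) has the exact rate $n^{-2(d-\gamma)/(3d-4\gamma)}$ for $0\le\gamma<d/2$, while $k$NN and OWNN cannot beat $n^{-2/3}$ (Theorem 6).

The first two results have a short explanation. If a test point lies at a small distance $t$ from the boundary, a neighbor at distance $r$ carries a signal of order $t\,r^{a-1}$ about the correct side. The noise is about the same for all neighbors. When $a<1$, the closest neighbors are therefore far more informative than the rest, and singular weights match this signal.

Our optimality statements compare nearest neighbor rules with one another. Classifiers that fit the boundary directly can be faster. Negative weights (Samworth, 2012) and a locally chosen $k$ (Balsubramani et al., 2019; Cannings, Berrett and Samworth, 2020) are other known ways to improve on $k$NN. The gains here come from nonnegative weights and a single global $k$.

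## 2 Weighting Schemes in Nearest Neighbors Algorithm

The training data are $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, where $X$ has density $f$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $m=2\eta-1$. The Bayes classifier is $g=\operatorname{sgn}m$.

For a test point $x$, let $R_1\le\dots\le R_n$ be the sorted Euclidean distances to the sample, and let $Y_{(1)},\dots,Y_{(n)}$ be the corresponding labels. Given weights $W_i\ge0$, not all zero, define the vote

$$V(x)=\sum_{i=1}^kW_iY_{(i)}.$$

The classifier is $\hat g(x)=1$ if $V(x)>0$, and $\hat g(x)=-1$ otherwise. Writing $\mathrm{Err}(x)=\mathbb P(\hat g(x)\ne g(x))$, its excess risk is

$$\mathrm{Regret}=\int |m(x)|\,\mathrm{Err}(x)f(x)\,dx .$$

We consider local rules. Fix any sequence $\bar k_n$ with $n/\log n\le\bar k_n=o(n)$, and require $k\le\bar k_n$ throughout.

A *rank rule* uses an arbitrary deterministic weight vector $w$, which may be tuned to $n$ and to the distribution. Its *peak ratio* is

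$$\rho(w)=\|w\|_\infty\|w\|_1/\|w\|_2^2\ \ge1 .$$

A *profile of order $\gamma\ge0$* is a continuous function $K:(0,1]\to[0,\infty)$ that is positive on $(0,1)$ and satisfies $K(r)\le Cr^{-\gamma}$. Its *distance version* and *rank version* have the respective weights

$$W_i=K(R_i/R_{k+1}),\qquad W_i=\int_{(i-1)/k}^{i/k}K(z^{1/d})\,dz .$$

Thus $k$NN has $K=1$, rule (1) is the distance version of $r^{-\gamma}$, and OWNN is the rank version of $1-r^2$. The peak ratio equals $1$ for $k$NN and is bounded in $k$ for OWNN.

If $K(r)\to\infty$ as $r\to0$, the distance version predicts $Y_j$ throughout a neighborhood of each training point $X_j$, where we define it by continuity. In this case it interpolates the data.

## 3 Optimality of Interpolating Weights

### 3.1 Model Assumptions

Let $d\ge2$ and $a\ge0$. We assume the following.

- **A.1** The density $f$ is bounded and has compact support $\mathcal X$. For some $c>0$, $\mathbb P(\|X-x\|\le r)\ge cr^d$ for all $x\in\mathcal X$ and $r\le1$.
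- **A.2** The decision boundary $\mathcal S$ is the $C^2$ boundary of a nonempty bounded open set, and it lies in the interior of $\mathcal X$. We write $s$ for the signed distance to $\mathcal S$. It is $C^2$ on a tube $\mathcal T=\{|s|\le2\delta\}\subset\mathcal X$ for some small $\delta>0$.
- **A.3** On $\mathcal T$ we have $m=\lambda\operatorname{sgn}(s)|s|^a$, where $f$ and $\lambda$ are positive $C^1$ functions. On $\mathcal X\setminus\mathcal T$, the function $\operatorname{sgn}(s)\,m$ is bounded below by a positive constant.
- **A.4** The following function is not identically zero on $\mathcal S$:
$$b=\frac{\nabla s\cdot\nabla\log(f\lambda)+\Delta s/2}{d+a-1}.$$

For $a=1$, the form of $m$ in A.3 holds whenever $\eta$ is $C^2$ and crosses $1/2$ along $\mathcal S$ with nonzero gradient. For $a=0$, it says that the clean label $\operatorname{sgn}s(X)$ is flipped with probability $(1-\lambda(X))/2$. Flip probabilities that jump across $\mathcal S$ are not covered. For $a>0$, we have $\mathbb P(|m(X)|\le\epsilon)\asymp\epsilon^{1/a}$ as $\epsilon\to0$.

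Assumption A.4 is the usual requirement that the leading bias does not vanish. It always holds if $f$ and $\lambda$ are constant on $\mathcal T$, because a compact hypersurface cannot have zero mean curvature everywhere.

### 3.2 Main Theorems

Throughout Section 3 we assume $(d,a)\neq(2,0)$ and set

$$D=d+2a-2>0,\qquad h=n^{-1/(D+4)},\qquad N=nh^d=h^{-2-2a}.$$

Let $\Theta$ be uniform on the unit sphere, let $c_d$ be the volume of the unit ball, and let $Z$ be standard normal. Define

$$A=(d+a-1)\mathbb E|\Theta_1|^{a+1},\qquad \ell=(c_df)^{-1/d},\qquad \Lambda=A\lambda\ell^{a-1},$$

$$F(u,v)=\frac1{1+a}\int_{\mathcal S}f\lambda\;\mathbb E\big|u\,b\ell^2+vZ/\Lambda\big|^{1+a}\,d\mathrm{Vol}^{d-1}.$$

For a profile $K$, write

$$M_j=d\int_0^1K(r)r^{d+j-1}dr,\qquad \|K\|^2=d\int_0^1K(r)^2r^{d-1}dr .$$

Call $K$ *admissible* if it has some order $\gamma<d/\max(2,1+a)$.

**Theorem 1.** *Assume A.1–A.4, and use either version of an admissible profile $K$. If $k/N\to\kappa\in(0,\infty)$, then $N\cdot\mathrm{Regret}\to F(u_\kappa,v_\kappa)$, where*

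$$u_\kappa=\kappa^{2/d}\frac{M_{a+1}}{M_{a-1}},\qquad v_\kappa=\kappa^{-D/(2d)}\frac{\|K\|}{M_{a-1}} .$$

*If $k/N\to0$ or $k/N\to\infty$, then $N\cdot\mathrm{Regret}\to\infty$.*

Here $u$ and $v$ measure the bias and the standard deviation of the fitted boundary. For $a\ne1$, the regret does not split into a bias term and a variance term. The comparison between profiles is nevertheless distribution-free. Let $\mathrm{Regret}(K,n)$ be the minimum regret over $k$, and put

$$J(K)=\Big(\frac{M_{a+1}}{M_{a-1}}\Big)^D\Big(\frac{\|K\|}{M_{a-1}}\Big)^4,\qquad F_*=\min\{F(u,v):u,v>0,\ u^Dv^4=1\}.$$

**Corollary 2.** *Under the conditions of Theorem 1, $F_*>0$ and $N\cdot\mathrm{Regret}(K,n)\to F_*J(K)^{(1+a)/(D+4)}$. In particular, the performance ratio against optimally tuned $k$NN satisfies*

$$\frac{\mathrm{Regret}(K,n)}{\mathrm{Regret}(1,n)}\to\mathrm{PR}(K):=\Big(\frac{J(K)}{J(1)}\Big)^{(1+a)/(D+4)}.$$

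For $a=1$ this agrees with the ratios of Samworth (2012) and Xing et al. (2019). The next theorem identifies the best weights. They are given by the admissible profile

$$K^*(r)=r^{a-1}(1-r^2).$$

**Theorem 3.** *Assume A.1–A.4.*

*(i) Every admissible profile satisfies $J(K)\ge J(K^*)$, with equality only if $K$ is a multiple of $K^*$.*

*(ii) Every sequence of rank rules $w_n$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathrm{Regret}(w_n)}{\mathrm{Regret}(K^*,n)}\ge1 .$$

*(iii) Suppose that this ratio tends to $1$, and let $w_n^*$ be the optimally tuned rank version of $K^*$. After both vectors are scaled to unit Euclidean norm, $\|w_n-w_n^*\|_2\to0$. If $a<1$, then $\rho(w_n)\to\infty$.*

Part (ii) needs no monotonicity, moment or spread condition on the weights. When $a<1$, the bound is attained by the distance version of $K^*$, which interpolates. When $a=1$, $K^*$ is the profile of OWNN. When $a>1$, $K^*$ vanishes at the origin, so the nearest neighbors should be down-weighted.

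The proof of Theorem 1 is in Appendix B. Those of Corollary 2 and Theorem 3 are in Appendix C.

**Remark 1.** Changing a classifier at the $n$ training points does not change its regret, so an exact fit can never be necessary in itself. What Theorem 3 shows to be necessary for $a<1$ is the singularity of the weights, which is the mechanism that makes the distance version interpolate.

### 3.3 Statistical Stability

The classification instability (CIS) of Sun et al. (2016) is the probability that classifiers trained on two independent samples disagree at an independent test point.

**Theorem 4.** *Under the conditions of Theorem 1, if $k/N\to\kappa\in(0,\infty)$, then*

$$h^{-2}\,\mathrm{CIS}\to\frac{2v_\kappa}{\sqrt\pi}\int_{\mathcal S}\frac f\Lambda\,d\mathrm{Vol}^{d-1}.$$

*If each rule uses its regret-minimizing $k$, then $\mathrm{CIS}(K)/\mathrm{CIS}(1)\to\mathrm{PR}(K)^{1/(1+a)}$.*

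Among admissible profiles tuned for accuracy, $K^*$ is therefore also the most stable. The proof is in Appendix C.

### 3.4 Connection with OWNN and Double Descent

With $d_a=d+a-1$, direct integration gives

$$J(r^{-\gamma})=\Big(\frac{d_a-\gamma}{d_a+2-\gamma}\Big)^D\frac{(d_a-\gamma)^4}{d^2(d-2\gamma)^2},\qquad J(K^*)=\Big(\frac D{D+4}\Big)^D\Big(\frac{2D(D+2)}{d(D+4)}\Big)^2,$$

$$J(1-r^2)=\Big(\frac{d_a}{d_a+4}\Big)^D\Big(\frac{2d_a^2(d_a+2)^2}{d^2(d+2)(d+4)}\Big)^2 .$$

The table evaluates $\mathrm{PR}$ from these formulas. Smaller values are better, and $k$NN has value $1$.

| $d$ | $a$ | OWNN | Rule (1), $\gamma=1-a$ | $K^*$ |
|---|---|---|---|---|
| 2 | 1 | 0.924 | 1 | 0.924 |
| 2 | 1/2 | 0.884 | 0.864 | 0.827 |
| 2 | 1/4 | 0.872 | 0.713 | 0.696 |
| 3 | 0 | 0.890 | 0.822 | 0.798 |
| 4 | 0 | 0.906 | 0.905 | 0.870 |

Xing et al. (2019) describe a W-shaped performance curve. OWNN sits at the bottom of the classical valley, and interpolated-NN forms a second, higher valley. For $a<1$ the best performance moves to the interpolating side. Indeed, Theorem 3(iii), applied along subsequences, shows that $K^*$ is asymptotically strictly better than the best rank rule with peak ratio at most $\rho_0$, for every finite $\rho_0$.

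When $d=2$ and $a\downarrow0$, we have $J(K^*)\to0$, while $J(1)$ and $J(1-r^2)$ have positive limits. The gain is thus unbounded. We show next that at $a=0$ it becomes a gain in the rate.

## 4 Interpolation Improves the Rate of Convergence

### 4.1 Label Noise in the Plane

By a *general nearest neighbor rule* we mean any classifier of the form $\hat g(x)=\Psi_n\big((R_i,Y_{(i)})_{i\le k+1}\big)$ with $\Psi_n$ measurable. This includes signed weights, nonlinear votes, and rules that choose the number of voters from the neighbors' distances and labels.

**Theorem 5.** *Let $d=2$ and $a=0$, and assume A.1–A.3. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(i) Rule (1) with $\gamma=1$ and $k=\lceil\sqrt{n\log n}\,\rceil$ has $\mathrm{Regret}\le C(n\log n)^{-1/2}$.*

*(ii) Every general nearest neighbor rule has $\mathrm{Regret}\ge c(n\log n)^{-1/2}$.*

*(iii) Every rank rule has $\mathrm{Regret}\ge c\,(n\rho(w))^{-1/2}$. In particular, optimally tuned $k$NN and OWNN have regret at least of order $n^{-1/2}$.*

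All three bounds hold for each individual distribution in the model. The level $\gamma=1=d/2$ lies outside the range $\gamma<d/3$ of Xing et al., and the weights have infinite variance. The proof is in Appendix D.

### 4.2 Rare Clusters in Any Dimension

Singular weights can also detect a small cluster while averaging over many neighbors elsewhere. The following example lies outside A.2–A.3.

Let $d\ge1$, and let $X$ be uniform on $[-4,4]^d$. For $j\ge10$, let $B_j$ be the ball of radius $2^{-j}$ centered at $(2+1/j,0,\dots,0)$. Fix arbitrary signs $\sigma_j\in\{-1,1\}$ and put

$$m(x)=x_1\mathbf 1\{|x_1|\le1\}+\sum_{j\ge10}\sigma_j\mathbf 1\{x\in B_j\}. \tag{2}$$

This distribution has a linear decision boundary, rare clusters, and a background of purely random labels.

**Theorem 6.** *Let $0\le\gamma<d/2$ and $e_\gamma=2(d-\gamma)/(3d-4\gamma)$. Fix $0<\epsilon<1-e_\gamma$ and restrict to $k\le n^{1-\epsilon}$. Under (2), the following hold.*

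*(i) The regret of rule (1), minimized over $k$, is of exact order $n^{-e_\gamma}$.*

*(ii) For some $c>0$ and all large $n$, every rank rule has $\mathrm{Regret}\ge c\,(n\rho(w))^{-2/3}$.*

The exponent $e_\gamma$ increases strictly from $2/3$ to $1$ as $\gamma$ goes from $0$ to $d/2$. Hence every $\gamma\in(0,d/2)$ is polynomially better than $k$NN, OWNN and all other rank rules with bounded peak ratio. The proof is in Appendix E.

## 5 Conclusion

In the model of Section 3, the way the class probability crosses $1/2$ decides whether nearest neighbor weights should interpolate. The classical linear crossing is exactly the threshold. For every steeper crossing, including randomly flipped labels, the optimal weights are singular. Interpolation can also change the rate of convergence: by a factor $\sqrt{\log n}$ for label noise in the plane, and by a power of $n$ in the presence of rare clusters.

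The optimal profile depends on $a$, and we have not studied how to choose it from the data. Class-dependent label noise and the sharp constant in Theorem 5 also remain open.

---

# Appendix

Section A collects preliminary results. Section B proves Theorem 1, and Section C proves Corollary 2 and Theorems 3 and 4. Sections D and E prove Theorems 5 and 6.

Several ideas are borrowed. The reduction to a tube around $\mathcal S$ follows Samworth (2012). Conditioning on $R_{k+1}$ follows Chaudhuri and Dasgupta (2014), Belkin, Hsu and Mitra (2018) and Xing et al. (2019). The curvature term in $b$ is the one behind the threshold dynamics of Merriman et al. (1994). The variational step in Section C is the argument of Hodges and Lehmann (1956) and Epanechnikov (1969), carried out in dimension $D$. Theorem 5(ii) uses Le Cam's two-point method, with logarithmically divergent information as in Woodroofe (1972).

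Below, $n$ is large. The positive constants $c,C$ do not depend on $n$, on $k$ or on the rank rule. All limit arguments apply equally along subsequences.

## A Preliminary Propositions

Define

$$\mu_x(r)=\mathbb E[Y\mid\|X-x\|=r]=\frac{\mathbb E(fm)(x+r\Theta)}{\mathbb Ef(x+r\Theta)},\qquad \mu_i=\mu_x(R_i).$$

We use three standard facts. They hold under A.1, for every $d\ge1$ and uniformly in $x\in\mathcal X$.

- **(F1)** Given all the distances, the labels $Y_{(i)}$ are independent with means $\mu_i$.
- **(F2)** Given $R_{k+1}=R$, the $k$ nearest pairs, listed in random order, are i.i.d. from the law of $(X,Y)$ given $\|X-x\|<R$. Under this law, $\zeta=\|X-x\|/R$ has density at most $Cr^{d-1}$ on $(0,1)$.
- **(F3)** The probabilities of the balls $B(x,R_i)$ are uniform order statistics. By Chernoff's bound, for $i\le\bar k_n+1$ we have $c(i/n)^{1/d}\le R_i\le C(i/n)^{1/d}$ except with probability $2e^{-i}$.

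By (F1), we can enlarge the probability space to carry i.i.d. uniform signs $\xi_i$, independent of the distances. We choose them so that, given the distances, the pairs $(Y_{(i)},\xi_i)$ are independent and $Y_{(i)}\ne\xi_i$ with probability $|\mu_i|/2$.

Call weights *normalized* if they are nonnegative functions of the distances with $\sum W_i^2=1$. In that case $\sum W_i\xi_i$ is symmetric, with variance $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives

$$\mathbb P\Big(\sum W_i\xi_i\ge\tfrac12\Big)=\mathbb P\Big(\sum W_i\xi_i\le-\tfrac12\Big)\ge\tfrac3{32}. \tag{3}$$

**Proposition 7.** *Assume A.1, and let $x\in\mathcal X$ satisfy $m(x)\neq0$.*

*(i) For normalized weights and any event $E$ determined by the distances,*

$$\mathrm{Err}(x)\ge\tfrac3{32}-\mathbb P(E^c)-2\,\mathbb E\Big[\mathbf 1_E\sum W_i|\mu_i|\Big].$$

*(ii) Use the distance version of a profile of order $\gamma$. Let $\bar\mu=g(x)\,\mathbb E[K(\zeta)Y]$, computed under the conditional law in (F2). If $\bar\mu>0$, $p\ge2$ and $p\gamma<d$, then*

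$$\mathbb P(\hat g(x)\ne g(x)\mid R_{k+1})\le C(\sqrt k\,\bar\mu)^{-p}.$$

*Proof.* Given the distances, $|\sum W_i(Y_{(i)}-\xi_i)|$ has mean at most $\sum W_i|\mu_i|$. Markov's inequality and (3) give (i).

By (F2), $K(\zeta)$ has a bounded $p$th moment. The Marcinkiewicz–Zygmund inequality therefore bounds the conditional $p$th central moment of $V(x)$ by $Ck^{p/2}$. An error requires a deviation of at least $k\bar\mu$, which gives (ii). ∎

The next result describes the signal carried by one neighbor. For $y\in\mathcal S$, let $\nu=\nabla s(y)$.

**Proposition 8.** *Assume A.1–A.3, and let $x=y+t\nu$ with $y\in\mathcal S$.*

*(i) For fixed $y$, as $r\to0$ and $t/r\to0$,*

$$\mu_x(r)=A\lambda(y)\,r^{a-1}\big\{t+b(y)r^2+o(|t|+r^2)\big\}.$$

*(ii) There is $r_0>0$ such that, uniformly in $y$, $|t|\le\delta$ and $0<r\le r_0$,*

$$|\mu_x(r)|\le C(|t|+r^2)(r+|t|)^{a-1},$$

$$\operatorname{sgn}(t)\,\mu_x(r)\ge c|t|(r+|t|)^{a-1}\quad\text{if }|t|\ge Cr^2 .$$

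*Proof.* Put $\varphi(z)=\operatorname{sgn}(z)|z|^a$ and $\psi=f\lambda$. Write $\Theta=U\nu+\sqrt{1-U^2}\,\Theta'$, where $\Theta'$ is uniform on the unit sphere of $\nu^\perp$ and independent of $U$. The density of $U$ is $p_U(u)\propto(1-u^2)^{(d-3)/2}$. Define

$$H(\epsilon_1,\epsilon_2)=\mathbb E\,\varphi\big(U+\epsilon_1+\epsilon_2(1-U^2)\big).$$

Then $H(0,0)=0$. We claim that $H$ is differentiable at the origin, with partial derivatives $\int p_U\,d\varphi$ and $\int(1-u^2)p_U\,d\varphi$. Here $d\varphi=2\delta_0$ when $a=0$.

To see this, use a smooth cutoff to split $p_U$ into a part vanishing on $[-\frac14,\frac14]$ and a smooth part supported in $[-\frac12,\frac12]$. For the first part, differentiate $\varphi$ under the integral. For the second, substitute $z=u+\epsilon_1+\epsilon_2(1-u^2)$, differentiate the resulting smooth density, and integrate by parts. This proves the claim.

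Let $A_0=\mathbb E|U|^{a+1}$. The function $(1-u^2)p_U$ vanishes at $\pm1$ and has derivative $-(d-1)up_U$. Hence $\int(1-u^2)p_U\,d\varphi=(d-1)A_0$. Also $\int u^2p_U\,d\varphi=aA_0$. Adding the two gives $\int p_U\,d\varphi=A$, so

$$H(\epsilon_1,\epsilon_2)=A\epsilon_1+(d-1)A_0\epsilon_2+o(|\epsilon_1|+|\epsilon_2|). \tag{4}$$

(i) We have $s(x)=t$, $\nabla s(x)=\nu$ and $\nabla^2s(y)\nu=0$. Taylor's formula gives, uniformly in $\Theta$,

$$s(x+r\Theta)/r=U+t/r+\tfrac r2(1-U^2)\chi+o(r),\qquad \chi=\Theta'^{\top}\nabla^2s(y)\Theta' .$$

Here $\mathbb E\chi=\Delta s(y)/(d-1)$. Since $\varphi$ is monotone, the $o(r)$ term can be bounded above and below by changing $\epsilon_1$. Applying (4) given $\Theta'$ yields

$$\mathbb E\,\varphi(s(x+r\Theta)/r)=At/r+A_0r\,\Delta s(y)/2+o(|t|/r+r).$$

Moreover, $\psi(x+r\Theta)=\psi(x)+r\nabla\psi(y)\cdot\Theta+o(r)$. By bounded convergence, $\mathbb E[\Theta\,\varphi(s(x+r\Theta)/r)]\to A_0\nu$. Therefore

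$$\mathbb E(fm)(x+r\Theta)=\psi(y)r^{a-1}\big\{At+A_0r^2(\Delta s/2+\nu\cdot\nabla\log\psi)+o(|t|+r^2)\big\}.$$

Divide by $\mathbb Ef(x+r\Theta)\to f(y)$ to obtain (i).

(ii) If $|t|\ge2r$, then $s(x+r\Theta)$ lies between $t/2$ and $3t/2$, and both bounds follow. If $|t|<2r$, then

$$\mathbb E(fm)(x+r\Theta)=\psi(x)r^a\,\mathbb E\varphi(s(x+r\Theta)/r)+O(r^{a+1}).$$

The last expectation lies between $H(t/r-Cr,0)$ and $H(t/r+Cr,0)$. The function $H(\cdot,0)$ is odd and nondecreasing, with derivative $A>0$ at zero. Hence $H(z,0)\asymp z$ on $[0,3]$, and both bounds follow again. ∎

We now represent weights as functions. For normalized weights, let

$$\omega_n(z)=\sqrt N\,W_{\lceil Nz\rceil},\qquad z>0,$$

with $W_i=0$ for $i>k$. Then $\|\omega_n\|_2=1$ in $L^2(0,\infty)$. For $\omega\ge0$, put

$$I_\pm(\omega)=\int_0^\infty\omega(z)\,z^{(a\pm1)/d}\,dz .$$

When $D>0$, for every $L>0$ we have

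$$\int_0^L\omega\,z^{(a-1)/d}dz\le CL^{D/(2d)}\|\omega\|_2,\qquad\int_L^\infty\omega\,z^{(a-1)/d}dz\le L^{-2/d}I_+(\omega). \tag{5}$$

The first bound is the Cauchy–Schwarz inequality.

**Proposition 9.** *Assume A.1–A.3 and $D>0$. Fix $y\in\mathcal S$ and $\tau\in\mathbb R$, and let $x_n=y+h^2\tau\nu$. For any normalized weights,*

$$V(x_n)=\sum W_i\xi_i+\Lambda\big\{\tau I_-(\omega_n)+b\ell^2I_+(\omega_n)\big\}+o_P(1)\big(1+I_+(\omega_n)\big),$$

*where $\Lambda$, $b$ and $\ell$ are evaluated at $y$.*

*Proof.* Fix $\epsilon\in(0,1)$, and let $i_0=\lceil\epsilon N\rceil$ and $t=h^2\tau$.

First consider $i_0<i\le k$. The law of large numbers for uniform order statistics and $k=o(n)$ give $R_i=\ell h(i/N)^{1/d}(1+o_P(1))$, uniformly in $i$. In particular, $R_i\to0$ and $t/R_i\to0$ uniformly in probability. Since $h^{a+1}=N^{-1/2}$, Proposition 8(i) gives

$$\sqrt N\mu_i=\Lambda\{\tau z^{(a-1)/d}+b\ell^2z^{(a+1)/d}\}+o_P(1)\{z^{(a-1)/d}+z^{(a+1)/d}\},$$

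uniformly in these $i$ and in $z\in((i-1)/N,i/N]$. Multiply by $\omega_n(z)$ and integrate over $z>i_0/N$. This identifies $\sum_{i>i_0}W_i\mu_i$ with the corresponding part of $\Lambda\{\tau I_-+b\ell^2I_+\}$. By (5), the error is $o_P(1)(1+I_+)$. The omitted part of the integrals is $O(\epsilon^{D/(2d)})$.

Next consider $i\le i_0$. With probability tending to one, $R_{i_0}\le r_1:=2\ell\epsilon^{1/d}h$. Proposition 8(ii) and $nh^{D+4}=1$ give

$$\mathbb E\sum_{i=1}^n\mu_i^2\mathbf 1\{R_i\le r_1\}\le Cnh^4\int_0^{r_1}(r+|t|)^{2a-2}r^{d-1}dr\le C(\epsilon^{D/d}+\epsilon).$$

Both $|\sum_{i\le i_0}W_i\mu_i|$ and $\max_{i\le i_0}|\mu_i|$ are at most $(\sum_{i\le i_0}\mu_i^2)^{1/2}$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the required expansion of $\sum W_i\mu_i$.

For $i_0<i\le k$, we have $|\mu_i|\le C(|t|/R_i+R_i)$. The same two limits therefore give $\max_{i\le k}|\mu_i|=o_P(1)$. Finally, $\sum W_i(Y_{(i)}-\xi_i-\mu_i)$ is conditionally centered, with conditional variance at most $2\max_{i\le k}|\mu_i|$. It is thus $o_P(1)$. ∎

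## B Proof of Theorem 1

### B.1 Brief Summary

Step 1 writes the regret as an integral over a rescaled tube. Step 2 treats weights that are too concentrated or too spread out. Step 3 finds the limiting error probability at each point. Step 4 justifies passing to the limit under the integral. Throughout, fix $p>\max(2,1+a)$ with $p\gamma<d$.

### B.2 Details

*Step 1: the tube.* In the coordinates $x=y+t\nu$, we have $dx=(1+O(t))\,dt\,d\mathrm{Vol}^{d-1}(y)$. Since $Nh^{2+2a}=1$, the region $\{|s|\le\delta\}$ contributes to $N\cdot\mathrm{Regret}$ the amount

$$\int_{\mathcal S}\int_{|\tau|\le\delta/h^2}(f\lambda)(x_n)\,|\tau|^a\,\mathrm{Err}(x_n)\,(1+O(h^2\tau))\,d\tau\,d\mathrm{Vol}^{d-1}. \tag{6}$$

For every sequence of rules, Fatou's lemma gives

$$\liminf N\cdot\mathrm{Regret}\ge\int_{\mathcal S}f\lambda\int_{\mathbb R}|\tau|^a\liminf\mathrm{Err}(x_n)\,d\tau\,d\mathrm{Vol}^{d-1}. \tag{7}$$

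*Step 2: degenerate scales.* This step applies to all normalized weights.

If $k/N\to0$, then $I_\pm(\omega_n)\to0$ by the Cauchy–Schwarz inequality. Proposition 9 and (3) give $\liminf\mathrm{Err}(x_n)\ge3/32$ for all $\tau\ne0$. The right side of (7) is then infinite.

Suppose instead that $I_+(\omega_n)\to\infty$ in probability for each $(y,\tau)$. By (5), $I_-/I_+\to0$, so $V(x_n)/I_+(\omega_n)\to\Lambda b\ell^2$ in probability. Hence $\mathrm{Err}(x_n)\to1$ whenever $\tau b(y)<0$. By A.4 and the continuity of $b$, the right side of (7) is again infinite.

*Step 3: the pointwise limit.* Let $k\to\infty$, and consider the step function $z\mapsto K(R_{\lceil kz\rceil}/R_{k+1})$ on $(0,1]$. By the law of large numbers for order statistics, it converges in probability to $K(z^{1/d})$, uniformly on each interval $[\epsilon,1]$. By (F2), the integral of its $p$th power has bounded mean. Since $p>2$, it converges in $L^2$ in probability, and the largest normalized weight is $O_P(k^{1/p-1/2})$.

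The same conclusions hold for the rank version, whose rescaled weights are cell averages of $K(z^{1/d})$. In both cases, Lindeberg's theorem gives $\sum W_i\xi_i\Rightarrow Z$ after normalization. Moreover,

$$I_-(\omega_n)=\Big(\frac kN\Big)^{\frac D{2d}}\Big(\frac{M_{a-1}}{\|K\|}+o_P(1)\Big),\qquad I_+(\omega_n)=\Big(\frac kN\Big)^{\frac{D+4}{2d}}\Big(\frac{M_{a+1}}{\|K\|}+o_P(1)\Big).$$

Together with Step 2, this settles the case $k/N\to\infty$. If $k/N\to\kappa\in(0,\infty)$, Proposition 9 gives

$$\mathbb P(\hat g(x_n)=1)\to\mathbb P(T<\tau),\qquad T=-u_\kappa b\ell^2-v_\kappa Z/\Lambda. \tag{8}$$

In the limit, an error occurs when $\tau$ lies between $0$ and $T$. Hence

$$\int|\tau|^a\lim\mathrm{Err}(x_n)\,d\tau=\frac{\mathbb E|T|^{1+a}}{1+a}.$$

*Step 4: domination.* Let $k\asymp N$, and let $t=|s(x)|\in[C_0h^2,\delta]$ with $C_0$ large. By Proposition 8(ii), $g(x)\mu_x(r)\ge ct(r+t)^{a-1}$ for all $r\le Ch$.

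For the distance version, (F2) shows that $\zeta$ lies in a fixed compact subinterval of $(0,1)$ with probability at least $1/2$. So $\bar\mu\ge ct(h+t)^{a-1}$ when $R_{k+1}\asymp h$. Proposition 7(ii) and (F3) give

$$\mathrm{Err}(x)\le C\big\{\sqrt N\,t(h+t)^{a-1}\big\}^{-p}+Ce^{-cN}. \tag{9}$$

For the rank version, the normalized weights with $k/2\le i\le3k/4$ are at least $c/\sqrt k$. When $R_{\lceil k/2\rceil}\asymp R_k\asymp h$, the conditional mean of $g(x)V(x)$ is therefore at least $c\sqrt N\,t(h+t)^{a-1}$. Hoeffding's inequality gives (9) again.

If $|s(x)|>\delta$, then $g(x)m\ge c$ on $\mathcal X\cap B(x,Ch)$. The same arguments give $\mathrm{Err}(x)\le CN^{-p/2}=o(1/N)$.

The exponential term in (9) is negligible after integration. For $t\le h$, the other term is at most $C|\tau|^{-p}$. This is integrable against $|\tau|^a$ on $|\tau|\ge C_0$, because $p>1+a$. For $t>h$ and $j\in\{0,a\}$, we have

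$$\int_h^\delta t^j(\sqrt N\,t^a)^{-p}dt\le\big(h^{p(1+a)}+h^{p+1+j}\big)\log(1/h)=o(h^{2+2j}). \tag{10}$$

Take $j=a$ in (10), and apply dominated convergence to the part of (6) with $t\le h$. This gives $N\cdot\mathrm{Regret}\to F(u_\kappa,v_\kappa)$. ∎

## C Proofs of Corollary 2 and Theorems 3 and 4

### C.1 Proof of Corollary 2

By A.4, $F^{1/(1+a)}$ is a norm on $\mathbb R^2$. For $v>0$, the function $z\mapsto\mathbb E|z+vZ|^{1+a}$ is even and strictly convex, also when $a=0$. So $F$ is strictly increasing in $u$ on $(0,\infty)^2$. It is also strictly increasing in $v$, since increasing $v$ adds independent Gaussian noise.

The set $\{u,v>0:u^Dv^4\ge1\}$ is closed and strictly convex. Hence $F$ has a unique minimizer $(u_*,v_*)$ on it. The minimizer lies on the boundary and has value $F_*>0$.

As $\kappa$ varies, $(u_\kappa,v_\kappa)$ traces the curve $u^Dv^4=J(K)$. By homogeneity, $F$ is minimized on this curve at the unique value $\kappa_K$ for which

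$$(u_{\kappa_K},v_{\kappa_K})=J(K)^{1/(D+4)}(u_*,v_*). \tag{11}$$

Apply Theorem 1 along subsequences on which the minimizing $k/N$ converges in $[0,\infty]$, and compare with $k=\lceil\kappa_KN\rceil$. This proves the corollary. It also shows that the minimizing $k$ satisfies $k/N\to\kappa_K$. ∎

### C.2 Proof of Theorem 3

*Step 1: the variational problem.* Let $\omega\ge0$ be a nonzero element of $L^2(0,\infty)$ with $I_+(\omega)<\infty$. Put

$$J(\omega)=\Big(\frac{I_+(\omega)}{I_-(\omega)}\Big)^D\Big(\frac{\|\omega\|_2}{I_-(\omega)}\Big)^4 .$$

This equals $J(K)$ when $\omega(z)=K((z/\kappa)^{1/d})\mathbf 1\{z\le\kappa\}$. For $K^*$, that function is a multiple of

$$\omega^\kappa(z)=z^{(a-1)/d}\big(\kappa^{2/d}-z^{2/d}\big)_+ .$$

Choose $\kappa$ and a positive multiple $\tilde\omega$ of $\omega^\kappa$ such that $I_\pm(\tilde\omega)=I_\pm(\omega)$. Since $\omega\ge0$,

$$\langle\omega,\omega^\kappa\rangle\ge\kappa^{2/d}I_-(\omega)-I_+(\omega)=\langle\tilde\omega,\omega^\kappa\rangle .$$

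It follows that $\|\omega\|_2^2\ge\|\tilde\omega\|_2^2+\|\omega-\tilde\omega\|_2^2$. Thus $J(\omega)\ge J(K^*)$, with equality only if $\omega=\tilde\omega$. Profiles are positive on $(0,1)$, so this proves (i).

*Step 2: limits of arbitrary weights.* Normalize $w_n$, and take a subsequence along which $N\cdot\mathrm{Regret}$ has a finite limit $L_0$. If there is no such subsequence, (ii) holds trivially.

By Step 2 of Section B, $I_+(\omega_n)$ is bounded. After passing to a further subsequence, $I_+(\omega_n)\to Q$ and $\omega_n$ converges weakly in $L^2$ to some $\omega\ge0$. Testing on bounded intervals gives $I_+(\omega)\le Q$. The tail bound in (5) gives $I_-(\omega_n)\to I:=I_-(\omega)$.

Call a weight *large* if it exceeds $N^{-1/4}$. There are at most $\sqrt N$ large weights. They occupy a set of measure at most $N^{-1/2}$ in $\omega_n$, so their part of $\omega_n$ tends weakly to zero. Passing to a subsequence again, we may assume that the sum of squares of the other weights tends to $\sigma^2$. Then $\|\omega\|_2\le\sigma\le1$.

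We may also assume that the sum of $w_{n,i}\xi_i$ over the large weights converges in law to a symmetric variable $Z'$. Its variance is $1-\sigma^2$, because the fourth moments are bounded. Lindeberg's theorem and Proposition 9 now give

$$V(x_n)\Rightarrow V_\infty=\sigma Z+Z'+\Lambda(\tau I+b\ell^2Q),$$

with $Z$ and $Z'$ independent. The subsequence does not depend on $(y,\tau)$. By the portmanteau theorem, $\liminf\mathrm{Err}(x_n)\ge\mathbb P(\tau V_\infty<0)$.

*Step 3: the lower bound.* If $I=0$, then $V_\infty$ has variance $1$ and does not depend on $\tau$. The right side of (7) would then be infinite. Hence $I>0$ and $\sigma>0$, and (7) gives

$$\begin{aligned}
L_0&\ge\frac1{1+a}\int_{\mathcal S}f\lambda\;\mathbb E\Big|\frac{b\ell^2Q}{I}+\frac{\sigma Z+Z'}{\Lambda I}\Big|^{1+a}d\mathrm{Vol}^{d-1}\\
&\ge F\Big(\frac QI,\frac\sigma I\Big)\\
&\ge F\Big(\frac{I_+(\omega)}I,\frac{\|\omega\|_2}I\Big)\\
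&\ge F_*J(K^*)^{(1+a)/(D+4)}.
\end{aligned}$$

The second line is Jensen's inequality in $Z'$. The third uses the monotonicity of $F$. The fourth uses homogeneity and Step 1. With Corollary 2, this proves (ii).

*Step 4: the case of equality.* Under the hypothesis of (iii), all four inequalities are equalities. Strict convexity forces $Z'=0$, so $\sigma=1$. Strict monotonicity then forces $\|\omega\|_2=1$, so $\omega_n\to\omega$ strongly. By Step 1 and (11), $\omega$ is the unit-norm multiple of $\omega^\kappa$ with $\kappa=\kappa_{K^*}$.

The limit is the same along all subsequences. By Step 3 of Section B, it is also the limit for $w_n^*$. The map $w\mapsto\omega_n$ is an isometry, so $\|w_n-w_n^*\|_2\to0$.

If $a<1$, the limit is unbounded near zero. Hence $\|\omega_n\|_\infty\to\infty$, while $\liminf\|\omega_n\|_1>0$. Since $\rho(w_n)=\|\omega_n\|_\infty\|\omega_n\|_1$, this proves (iii). ∎

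### C.3 Proof of Theorem 4

We have $\mathrm{CIS}=\int2\,\mathrm{Err}(x)(1-\mathrm{Err}(x))f(x)\,dx$. Apply (8), (9) and (10) with $j=0$. With $T'$ an independent copy of $T$, dominated convergence gives

$$h^{-2}\mathrm{CIS}\to\int_{\mathcal S}f\int_{\mathbb R}2\,\mathbb P(T<\tau)\mathbb P(T>\tau)\,d\tau\,d\mathrm{Vol}^{d-1}=\int_{\mathcal S}f\,\mathbb E|T-T'|\,d\mathrm{Vol}^{d-1}.$$

Since $\mathbb E|T-T'|=2v_\kappa/(\sqrt\pi\Lambda)$, the first claim follows. The second follows from (11). ∎

## D Proof of Theorem 5

Put $t_n=(n\log n)^{-1/2}$.

### D.1 The Upper Bound

*Step 1: a tail bound for weights of infinite variance.* Condition on $R_{k+1}=R$, and let $\bar\mu>0$ be as in Proposition 7(ii). We claim that

$$\mathbb P(\hat g(x)\ne g(x)\mid R)\le\frac C{k\bar\mu^2}+C\Big(\frac{\log k}{k\bar\mu^2}\Big)^2. \tag{12}$$

By (F2), the weight $1/\zeta$ exceeds $z$ with probability at most $Cz^{-2}$. Let $B=k\bar\mu$, so that $B\le Ck$. We may assume that $B^2/k$ exceeds a large constant, since otherwise (12) is trivial.

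Discard the terms of the vote whose weight exceeds $B$. This changes the vote with probability at most $Ck/B^2$. It changes the mean by at most $Ck/B\le B/2$. Each truncated term has second moment at most $C\log k$ and fourth moment at most $CB^2$. The truncated sum therefore has fourth central moment at most $C(kB^2+k^2\log^2k)$. Markov's inequality at level $B/2$ proves (12).

*Step 2: the signal.* By (F3), we may assume that $R^2\asymp k/n\asymp t_n\log n$. Let $t=|s(x)|\le\delta$. The two bounds in Proposition 8(ii) imply

$$g(x)\mu_x(r)\ge\frac{ct}{r+t}-Cr,\qquad r\le R.$$

The conditional density of $\|X-x\|$ is of order $r/R^2$, and the weight is $R/r$. Integration gives

$$\bar\mu\ge c\,\frac tR\log\Big(1+\frac Rt\Big)-CR .$$

The function $t\log(1+R/t)$ is increasing in $t$. At $t=C_0t_n$, it is at least $C_0t_n(\log n)/5$ for large $n$. For a sufficiently large constant $C_0$, the term $CR$ can thus be absorbed, and

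$$k\bar\mu^2\ge cnt^2\log^2(1+R/t),\qquad C_0t_n\le t\le\delta .$$

*Step 3: integration.* We split the support into four regions.

- The region $t\le C_0t_n$ contributes $O(t_n)$ to the regret.
- If $C_0t_n<t\le n^{-1/3}$, then $R/t\ge cn^{1/12}$, so $k\bar\mu^2\ge c(t/t_n)^2\log n$. By (12), the error probability is at most $C(t_n/t)^2$. Its integral is $O(t_n)$.
- If $n^{-1/3}<t\le\delta$, then $k\bar\mu^2\ge c\min(nt^2,k)\ge cn^{1/3}$. The error probability is at most $C/(nt^2)+C/k$. Its integral is $O(n^{-2/3}+1/k)$.
- If $t>\delta$, then $\bar\mu\ge c$, and the error probability is $O(1/k)$.

Since $1/k\le t_n$, this proves (i).

### D.2 The Lower Bounds

*Step 1: comparing nearby test points.* Define

$$q_x^\pm(r)=\tfrac12\,\mathbb E\big[(f(1\pm m))(x+r\Theta)\big].$$

The pair $(\|X-x\|,Y)$ has density $2\pi r\,q_x^\pm(r)$ at $(r,\pm1)$. Let $y\in\mathcal S$ and $x=y+t\nu$. After reducing $r_0$, we claim that for $|t|\le r_0$, $0<r\le r_0$ and $|r'-r|\le|t|$,

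$$q_y^\pm(r)\ge c,\qquad|q_x^\pm(r')-q_y^\pm(r)|\le C\min(1,|t|/r). \tag{13}$$

The first bound holds because $|\mu_y(r)|\le Cr\le1/2$, by Proposition 8(ii).

For the second, we may assume $|t|\le r/8$. For each unit vector $\theta$, the points $x+r'\theta$ and $y+r\theta$ are within $2|t|$ of each other. The values of $f(1\pm m)$ at these points thus differ by $O(|t|)$, unless $|s(y+r\theta)|\le2|t|$. As a function of the angle from $\nu$ to $\theta$, the quantity $s(y+r\theta)/r$ is within $O(r)$ of the cosine in $C^1$ norm. The exceptional angles therefore have measure $O(|t|/r)$. This proves (13).

*Step 2: proof of (ii).* Let $\mathcal L_x$ be the law of $(\|X-x\|,Y)$, with all outcomes at distance greater than $r_0$ merged into one atom. For small $r_0$, this atom has mass at least $1/2$. Its masses under $\mathcal L_x$ and $\mathcal L_y$ differ by $O(|t|)$. By (13),

$$\chi^2(\mathcal L_x\|\mathcal L_y)\le C\int_0^{r_0}\min(1,|t|/r)^2\,r\,dr+Ct^2\le Ct^2\log(1/|t|).$$

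The Kullback–Leibler divergence is at most $\chi^2$ and is additive over independent observations. By Pinsker's inequality, $\mathcal L_x^{\otimes n}$ and $\mathcal L_y^{\otimes n}$ are within $1/4$ in total variation when $|t|\le ct_n$.

On the event $R_{k+1}\le r_0$, a general nearest neighbor rule is a function of the merged observations. This event has probability $1-o(1)$, uniformly. Hence

$$|\mathbb P(\hat g(x)=1)-\mathbb P(\hat g(y)=1)|\le1/4+o(1).$$

One of the two labels is predicted at $y$ with probability at least $1/2$. On the side of $\mathcal S$ where that label is wrong, $\mathrm{Err}(y+t\nu)\ge1/5$ for $0<|t|\le ct_n$. Integrating over $y$ and $t$ proves (ii).

*Step 3: proof of (iii).* Let $\|w\|_2=1$. Compute the distances from $x$ and from $y$ on the same sample, so that $|R_i(x)-R_i(y)|\le|t|$.

Given these distances, draw two label sequences with means $\mu_x(R_i(x))$ and $\mu_y(R_i(y))$. Use a maximal coupling for each $i$, independently over $i$. By (F1), the resulting votes $V_x$ and $V_y$ have the correct marginal laws.

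Let $E=\{R_k(y)\le r_0\}$, which has probability $1-o(1)$. On $E$, (13) shows that the two means at rank $i$ differ by at most $C|t|/R_i(y)$. Since $f$ is bounded, $R_i(y)^2\ge cU_{(i)}$, where $U_{(i)}$ is the uniform order statistic in (F3). The beta integral gives $\mathbb EU_{(i)}^{-1/2}\le C\sqrt{n/i}$. Therefore

$$\mathbb E\big[\mathbf 1_E|V_x-V_y|\big]\le C|t|\sqrt n\sum_iw_ii^{-1/2}\le C|t|\sqrt{n\rho(w)}. \tag{14}$$

For the last inequality, split the sum at $i=\|w\|_1/\|w\|_\infty$.

Given the distances, on $E$, the vote $V_y$ has variance at least $3/4$ and a bounded fourth central moment. Its conditional moments thus satisfy $\mathbb EV_y^4\le C(\mathbb EV_y^2)^2$. By the Paley–Zygmund inequality, one of the events $E\cap\{V_y\ge1/2\}$ and $E\cap\{V_y\le-1/2\}$ has probability at least a constant $c_1>0$.

By (14) and Markov's inequality, $V_x$ has that same sign with probability at least $c_1/2$ whenever $|t|\le c(n\rho(w))^{-1/2}$. This sign is wrong on one side of $\mathcal S$. Integration proves (iii). ∎

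## E Proof of Theorem 6

Assumption A.1 holds, so (F1)–(F3) and Proposition 7 apply. Put $\vartheta=\gamma/d$ and $P_j=\mathbb P(X\in B_j)\asymp2^{-jd}$. Then $e_\gamma=(2-2\vartheta)/(3-4\vartheta)$. Only the slab $\{|x_1|\le1\}$ and the balls $B_j$ contribute to the regret.

*Step 1: the signal.* Let $x$ be in the slab and let $r\le1/4$. The part of the sphere of radius $r$ about $x$ that lies in the cube is symmetric under reflection in the hyperplane $\{z:z_1=x_1\}$. Hence

$$\mu_x(r)=x_1\ \text{ if }|x_1|\le\tfrac12,\qquad g(x)\mu_x(r)\ge\tfrac18\ \text{ if }\tfrac12<|x_1|\le1. \tag{15}$$

The ball $B_j$ is at distance at least $1/(4j^2)$ from the slab and from the other balls. Suppose that $x\in B_j$ with $j=O(\log n)$, and that $R=R_{k+1}\asymp(k/n)^{1/d}$. Since $R\le Cn^{-\epsilon/d}$, only $B_j$ contributes to the signal. Integrating $(\|z-x\|/R)^{-\gamma}$ over $B_j\cap B(x,R)$ gives

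$$\bar\mu\asymp\min(1,nP_j/k)^{1-\vartheta}. \tag{16}$$

*Step 2: the upper bound in (i).* Take $k=\lceil n^{e_\gamma}\rceil$, so that $k^{3-4\vartheta}\asymp n^{2-2\vartheta}$. The exceptional event in (F3) is negligible.

Choose $p>2$ with $p\gamma<d$. By (15) and Proposition 7(ii), the slab contributes at most

$$C\int_0^1t\min\{1,(\sqrt k\,t)^{-p}\}\,dt=O(1/k).$$

The balls with $P_j\le1/k$ have total mass $O(1/k)$. On the other balls, (16) and Proposition 7(ii) with $p=2$ give

$$\mathrm{Err}(x)\le C/k+C(kP_j)^{-(2-2\vartheta)}.$$

The masses $P_j$ are geometric and $2-2\vartheta>1$. These balls therefore also contribute $O(1/k)$.

*Step 3: the lower bound in (i).* Normalized weights satisfy $\sum W_i\le\sqrt k$. Apply Proposition 7(i) with $E=\{R_k\le1/4\}$, and use (15). This gives $\mathrm{Err}(x)\ge c$ for $0<|x_1|\le c/\sqrt k$. Hence $\mathrm{Regret}\ge c/k$, which suffices when $k\le n^{e_\gamma}$.

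Now let $k>n^{e_\gamma}$. Choose $j$ with

$$P_j\asymp c_2\,k^{(1-2\vartheta)/(2-2\vartheta)}/n,$$

where $c_2$ is a small constant. Such a $j$ exists for large $n$, and $j=O(\log n)$.

Each raw weight $(R_i/R_{k+1})^{-\gamma}$ is at least $1$. Each normalized weight is thus at most $k^{-1/2}$ times the raw weight. Take $E=\{R_{k+1}\asymp(k/n)^{1/d}\}$. For $x\in B_j$, (16) gives

$$\mathbb E\Big[\mathbf 1_E\sum W_i|\mu_i|\Big]\le C\sqrt k\,(nP_j/k)^{1-\vartheta}\le Cc_2^{1-\vartheta}.$$

For small $c_2$, Proposition 7(i) gives $\mathrm{Regret}\ge cP_j\ge cn^{-e_\gamma}$.

*Step 4: proof of (ii).* Let $\|w\|_2=1$. The slab argument of Step 3, with $\|w\|_1$ in place of $\sqrt k$, gives $\mathrm{Regret}\ge c\|w\|_1^{-2}$.

Since $n^{-1/2}\le\|w\|_\infty\le1$, we can choose $j=O(\log n)$ with $P_j\asymp c_2/(n\|w\|_\infty)$. Let $x\in B_j$. The event $E=\{R_k<1/(4j^2)\}$ has probability $1-o(1)$, because $k\le n^{1-\epsilon}$. On $E$, $|\mu_i|$ is the conditional probability that the $i$th neighbor lies in $B_j$. Hence

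$$\mathbb E\Big[\mathbf 1_E\sum w_i|\mu_i|\Big]\le\|w\|_\infty\,nP_j\le Cc_2 .$$

For small $c_2$, Proposition 7(i) gives $\mathrm{Regret}\ge cP_j\ge c\|w\|_1/(n\rho(w))$. Combining the two bounds,

$$\mathrm{Regret}\ge c\big(\|w\|_1^{-2}\big)^{1/3}\Big(\frac{\|w\|_1}{n\rho(w)}\Big)^{2/3}=c\,(n\rho(w))^{-2/3}. \qquad ∎$$
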